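# Exactly Equivariant Linear Spherical Convolutions from 3×3 Stencils and Deformed Harmonics

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs based on partial differential operators (PDOs) are local and cheap, but their known discretizations are only approximately rotation equivariant. Spectral convolutions are exactly equivariant, but need global transforms. We show that linear layers can be both local and exact.

On the equirectangular grid with $2B\times4B$ pixels, we give two explicit $3\times3$ stencils that generate discrete anisotropic PDO layers of every order. On a space of deformed harmonics of degree below $B$, these layers commute exactly with an action of the whole group $SO(3)$, for all weights and at every resolution. Inputs enter this space through one exactly equivariant linear encoding. For smooth signals, the encoding, the action and the layers agree with their continuous counterparts to second order in the grid size, including next to the poles.

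We also prove a converse: every stencil that is exactly equivariant for this action is one of these discrete PDOs, provided its radius and orientation frequencies are small compared with $B$. Pointwise activations remain approximate. We show that this is unavoidable, in the sense that no mesh supports both exact pointwise products and an exact Laplacian of bounded stencil size at large bandwidth.

## Introduction

Omnidirectional images, climate fields and sky maps are signals on the sphere. A convolution for such signals should commute with rotations. It should also read only a few neighbors of each pixel, so that its cost is linear in the number of pixels.

Existing methods meet one of these requirements exactly. Spectral networks (Cohen et al. 2018; Esteves et al. 2018) have exactly equivariant linear layers on band-limited features, but these layers are global in pixel space. Local networks (Defferrard et al. 2020; Ocampo, Price, and McEwen 2023) have an equivariance error at finite resolution.

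PDO-eS²CNNs (Shen et al. 2021) isolate the difficulty. Their filters are rotated PDOs, and such operators are both local and equivariant in the continuous domain. After discretization with grid size $\rho$ and $N$ orientations, Shen et al. give the error bound $O(\rho)+O(1/N^2)$ for one linear layer on smooth data. This leaves open whether discretization has to break the symmetry at all.

We show that it does not. The orientation channels carry an algebraic structure: the first-order PDOs raise and lower the orientation frequency, and one commutation relation determines how they act on every degree. We find stencils that satisfy a trigonometric version of this relation exactly. An exact action of $SO(3)$ on pixel arrays follows.

Our contributions are the following.

- **Exact equivariance (Theorem 1).** On the equirectangular grid, we discretize PDO layers with stencils of fixed size. On the span of deformed harmonics of degree below $B$, any stack of these linear layers has equivariance error zero for the deformed action.
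- **Completeness (Theorem 2).** For this action, the discrete PDOs are the only exactly equivariant stencils whose radius and orientation frequencies are small compared with $B$.
- **Accuracy (Theorem 3).** The action is uniformly bounded on degrees up to $(1-\eta)B$, for each fixed $\eta>0$. On encoded smooth signals it is within $O(\rho^2)$ of rotating and resampling, and the layers are second-order accurate.
- **Necessity of the deformation (Theorem 4).** With plain resampling as the action, an exactly equivariant Laplacian needs stencils that grow with the bandwidth, on any mesh. The same holds for any action that respects pointwise products.

Related Work places these results in context, and Prior Knowledge recalls the continuous theory. Exactly Equivariant Stencils gives the construction. Implementation treats architectures, accuracy and nonlinearities. All proofs are in the Supplementary Material.

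## Related Work

Spectral spherical CNNs (Cohen et al. 2018; Esteves et al. 2018; Kondor, Lin, and Trivedi 2018; Cobb et al. 2021) convolve in a harmonic basis. We store features by orientation frequency, as do Esteves, Makadia, and Daniilidis (2020).

Among local methods, DeepSphere (Defferrard et al. 2020) trades neighborhood size against equivariance error. DISCO (Ocampo, Price, and McEwen 2023) evaluates continuous filters by quadrature. Williamson, Jeffrey, and Whiteway (2026) show that such a quadrature is exactly equivariant when signal and filter are both band-limited. A filter supported in a small cap meets this condition only approximately. Restoring rotation symmetry on spherical lattices is also studied in physics (Brower et al. 2016; Völler et al. 2026).

PDO filters appear in Jiang et al. (2019) and Shen et al. (2020, 2021), and Jenner and Weiler (2022) classify continuous equivariant PDOs on Euclidean space. We know of no earlier anisotropic spherical convolution with a stencil of fixed size that is exactly $SO(3)$-equivariant on a bandwidth proportional to the resolution.

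Our algebraic tools come from the theory of special functions. The one-variable functions below are of Askey–Wilson, or $q$-Racah, type (Askey and Wilson 1985), and ladder operators for this family are classical (Kalnins and Miller 1989). Nikiforov, Suslov, and Uvarov (1991) study analogs of spherical harmonics that are orthogonal on discrete sets. Koelink (1996) surveys the link with the quantum group $SU_q(2)$. Rideau and Winternitz (1993) and Irac-Astaud and Quesne (1999) realize $su_q(2)$ on the sphere by dilating a complex coordinate and its conjugate separately, which is not an operation on a pixel grid. Rescaling ladder operators to pass from $su_q(2)$ to $su(2)$ goes back to Curtright and Zachos (1990). The fuzzy sphere (Madore 1992) obtains an exact finite symmetry by replacing pixels with matrices.

We claim no new family of orthogonal polynomials. Our contribution is the two-dimensional stencil calculus on an image grid, including its polar rows, together with its classification and error analysis.

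## Prior Knowledge

### Parameterization and Group Actions

Write a rotation in Euler angles as $Z(\alpha)Y(\beta)Z(\gamma)$. Here $\alpha$ is the longitude, $\beta$ is the colatitude and $\gamma$ is the orientation. A feature map is a function on $SO(3)$, and $R\in SO(3)$ acts on it by $\pi_R[F](Q)=F(R^{-1}Q)$. We expand
$$F=\sum_{s\in\mathbb Z}F_s(\alpha,\beta)e^{is\gamma}$$
and call $s$ the spin. Inputs on $\mathcal S^2$ have spin $0$. The components are $2\pi$-periodic in both angles and satisfy
$$F_s(\alpha+\pi,-\beta)=(-1)^sF_s(\alpha,\beta).\tag{1}$$

A *mode* $(m,s)$ is a component of spin $s$ of the form $e^{im\alpha}f(\beta)$. By (1), its profile $f$ has parity $(-1)^{m+s}$. Throughout,
$$u=m-s,\quad v=m+s,\quad l_0=\max(|m|,|s|),\quad \xi(x)=\sin\tfrac x2,\quad \zeta(x)=\cos\tfrac x2 .$$

### Equivariant Differential Operators

Let $X_1,X_2$ be the left-invariant vector fields that differentiate along the two axes of the rotated tangent frame. The operators $D_\pm=X_1\mp iX_2$ commute with every $\pi_R$. They send the mode $(m,s)$ to the mode $(m,s\pm1)$ by
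$$D_\pm f=f'\pm\frac{m-s\cos\beta}{\sin\beta}f.\tag{2}$$
A *PDO layer* is any operator built by sums and compositions from $D_\pm$ and from multipliers $F_s\mapsto c_sF_s$ with bounded $c_s$.

The layers of Shen et al. (2021) are based on the polynomial
$$H(\boldsymbol w)=w_1+w_2X_1+w_3X_2+w_4X_1^2+\tfrac{w_5}2(X_1X_2+X_2X_1)+w_6X_2^2 .$$
Their input layer $\Psi$ applies $H(\boldsymbol w)$ to spin $0$. Their hidden layer $\Phi$ also convolves over orientations, which amounts to using a separate weight vector for each input spin. They describe the derivatives in $\Phi$ with $\gamma$ held fixed. We use the covariant form (2), because its term $s\cot\beta$ is needed for equivariance when $s\ne0$.

### Wigner Functions

We use the following classical facts (Vilenkin 1968). For fixed $m,s$, orthonormalize the functions
$$\xi(\beta)^{|u|}\zeta(\beta)^{|v|}\cos^k\beta,\qquad k=0,1,\dots,$$
in $L^2([0,\pi],\sin\beta\,d\beta)$. This gives real trigonometric polynomials $d^l_{ms}$ of degree $l=l_0+k$, with $|d^l_{ms}|\le\sqrt{l+1/2}$. We fix signs by requiring the coefficient of $e^{il\beta}$ to be a positive multiple of $i^{m+s}$.

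The functions $Y^l_{ms}=e^{im\alpha}d^l_{ms}(\beta)e^{is\gamma}$ form an orthonormal basis of $L^2(SO(3))$ for the measure $\sin\beta\,d\alpha\,d\beta\,d\gamma/4\pi^2$. For fixed $l$ and $s$ they span the irreducible representation of degree $l$, with matrices that do not depend on $s$. Moreover,
$$D_+Y^l_{ms}=\lambda_{ls}Y^l_{m,s+1},\qquad D_-Y^l_{m,s+1}=-\lambda_{ls}Y^l_{ms},\qquad \lambda_{ls}=\sqrt{(l-s)(l+s+1)}.$$
The Sobolev norms $\|F\|_{H^k}^2=\sum(l+1)^{2k}|\langle F,Y^l_{ms}\rangle|^2$ are rotation invariant.

## Exactly Equivariant Stencils

### Equirectangular Grid

Fix an integer $B\ge1$, and put $M=2B$ and $\rho=\pi/M$. The grid is
$$\Omega=\{(k\rho,\,(j+\tfrac12)\rho):\ 0\le k<2M,\ 0\le j<M\}.$$
Let $\mathcal G_s$ be the space of complex arrays on $\Omega$, padded periodically and by rule (1). A stencil that crosses a pole thus continues on the opposite meridian. We write
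$$[k]=\frac{\sin k\rho}{\sin\rho}.$$

### Difference Operators

Along each row, define
$$\delta\boldsymbol F=\frac{\boldsymbol F(\alpha+\rho,\beta)-\boldsymbol F(\alpha-\rho,\beta)}{2i},\qquad \mu\boldsymbol F=\frac{\boldsymbol F(\alpha+\rho,\beta)+\boldsymbol F(\alpha-\rho,\beta)}2.$$
Our discretization of (2) is the pair of $3\times3$ stencils $\tilde D_\pm:\mathcal G_s\to\mathcal G_{s\pm1}$ given by
$$\boxed{\ \tilde D_\pm\boldsymbol F=\frac{\big(\sin(\beta\mp s\rho)\pm\delta\big)\boldsymbol F(\alpha,\beta+\rho)-\big(\sin(\beta\pm s\rho)\mp\delta\big)\boldsymbol F(\alpha,\beta-\rho)}{2\sin\rho\,\sin\beta}\ }\tag{3}$$
Given an expression for a PDO layer $T$, the *discrete PDO layer* $\tilde T$ is obtained by replacing $D_\pm$ with $\tilde D_\pm$. In particular, $\tilde\Psi$ and $\tilde\Phi$ are $5\times5$ stencils.

The infinitesimal rotations about the horizontal axes also have $3\times3$ discretizations $\tilde L_\pm:\mathcal G_s\to\mathcal G_s$:
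$$\tilde L_\pm\boldsymbol F=e^{\pm i\alpha}\,\frac{(\mu\sin\beta\mp\delta\cos\beta\pm\sin s\rho)\boldsymbol F(\alpha,\beta+\rho)-(\mu\sin\beta\pm\delta\cos\beta\mp\sin s\rho)\boldsymbol F(\alpha,\beta-\rho)}{2\sin\rho\,\sin\beta}.\tag{4}$$

### Deformed Harmonics and the Group Action

A Wigner function has zeros of orders $|u|$ and $|v|$ at the poles. We spread each of them into simple zeros with spacing $2\rho$. Let $I_k=\{k-1,k-3,\dots,1-k\}$, with $I_0=\emptyset$, and set
$$W_{ms}(\beta)=\prod_{h\in I_{|u|}}\xi(\beta+h\rho)\prod_{h\in I_{|v|}}\zeta(\beta+h\rho),\qquad \mathcal P^l_{ms}=\{W_{ms}\,p(\cos\beta):\deg p\le l-l_0\}.$$
The space $\mathcal P^l_{ms}$ is zero when $l<l_0$. The function $W_{ms}$ is a trigonometric polynomial of degree $l_0$ and parity $(-1)^{m+s}$. Its zeros are integer multiples of $\rho$, so none lies on a row of $\Omega$.

For trigonometric polynomials of this parity, define
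$$\langle f,g\rangle_{ms}=2\rho\sum_{\substack{0<j<M\\ j+m+s\ \text{odd}}}f(j\rho)\,\overline{g(j\rho)}\,\sin j\rho.\tag{5}$$
This form is positive definite on degrees below $B$. Indeed, by parity a null vector vanishes at $2B$ equally spaced points of the circle, and hence is zero.

For $l_0\le l<B$, let $\tilde d^{\,l}_{ms}$ be the unit vector of $\mathcal P^l_{ms}$ that is orthogonal to $\mathcal P^{l-1}_{ms}$, with the same sign convention as $d^l_{ms}$. The *deformed harmonics* are the arrays
$$\tilde Y^l_{ms}=e^{im\alpha}\tilde d^{\,l}_{ms}(\beta)\in\mathcal G_s.$$
They are linearly independent, since the padded grid determines trigonometric polynomials of degree below $M$ in each angle. Let $V_s$ be their span and let $V=\bigoplus_sV_s$. For example, $\dim V_0=B^2=|\Omega|/8$.

Define the *encoder* $U:L^2(SO(3))\to V$ by $UY^l_{ms}=\tilde Y^l_{ms}$ for $l<B$, and $UY^l_{ms}=0$ otherwise. Its kernel is rotation invariant, so
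$$\tilde\pi_R\,U=U\,\pi_R\tag{6}$$
defines a representation of $SO(3)$ on $V$. It depends on the grid and not on any network weights.

### Equivariance

**Theorem 1.** *Let $B\ge1$ and let $\tilde T$ be any discrete PDO layer, or any composition of such layers.*

*(a) $\tilde T$ maps $V$ into $V$, and*
$$\tilde T\big[\tilde\pi_R[\boldsymbol F]\big]=\tilde\pi_R\big[\tilde T[\boldsymbol F]\big]\qquad\text{for all }R\in SO(3),\ \boldsymbol F\in V.$$
*Hence $\tilde TU\pi_RF=\tilde\pi_R\tilde TUF$ for every $F\in L^2(SO(3))$.*

*(b) $\tilde T$ commutes with $\tilde L_+$ and $\tilde L_-$ on all arrays, whether or not they lie in $V$.*

*(c) The grid symmetries $Z(k\rho)$ and $Y(\pi)$ act on $V$ by their usual pixel permutations, with the signs prescribed by (1). The maps $U$ and $\tilde\pi_R$ preserve real-valued features.*

Part (a) covers features that oscillate on the scale of a few pixels. It also contains an exact spectral statement. The scalar Laplacian $\tilde D_-\tilde D_+$ has at most nine nonzero entries in each matrix row. On $V_0$ its eigenvalues are
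$$-[l][l+1],\qquad\text{with multiplicity exactly }2l+1,\qquad 0\le l<B.\tag{7}$$

### Completeness

A linear map $\mathcal G_s\to\mathcal G_{s'}$ has *radius* $r$ if each output pixel depends only on the surrounding $(2r+1)\times(2r+1)$ window of the padded input. The weights may vary arbitrarily from pixel to pixel.

**Theorem 2.** *Assume $B\ge\max(|s|,|s'|)+3r+4$. Let $T:\mathcal G_s\to\mathcal G_{s'}$ have radius $r$, map $V_s$ into $V_{s'}$, and commute there with every $\tilde\pi_R$. Then there are unique scalars $w_k$ such that, on $V_s$,*
$$T=\sum_{\substack{k\ge0\\|s'-s|+2k\le r}}w_k\,\tilde D_\pm^{\,|s'-s|}\,(\tilde D_-\tilde D_+)^k,$$
*where $\pm$ is the sign of $s'-s$. Conversely, every such sum has radius $r$ and is equivariant.*

So in this setting the PDO parameterization loses nothing: locality and exact equivariance force it.

## Implementation

### Equivariant Network Architectures

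An input is encoded once. For a scalar input this takes one spherical harmonic analysis and an $O(B^3)$ synthesis from tabulated profiles. Each later layer of fixed order costs $O(|\Omega|)$ per pair of channels.

With $N=2S+1$ orientation channels, we keep the spins $|s|\le S$. This truncation is a spin multiplier, so Theorem 1 still applies. The number of orientations therefore contributes no equivariance error to linear layers.

Some nonlinear operations are also exact at linear cost. By (6), the inner product
$$(\boldsymbol F,\boldsymbol G)=\sum_m\langle f_m,g_m\rangle_{ms}$$
on $V_s$ is invariant, where $f_m$ and $g_m$ are the profiles. Each product $f_m\overline{g_m}$ is a polynomial in $\cos\beta$ of degree below $M$. Thus (5) is a fixed weighted sum of its values on the $M$ rows, with weights that depend only on the parity of $m+s$. We can separate even and odd $m$ by the shift $\alpha\mapsto\alpha+\pi$, and then apply Parseval's identity in each row. This computes $(\boldsymbol F,\boldsymbol G)$ in $O(|\Omega|)$ operations.

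It follows that networks made of discrete PDO layers, skip connections, and normalizations or gates computed from these inner products are exactly equivariant. Readouts computed from the inner products are exactly invariant under rotations of the original signal. These gates use only global second-order statistics, and we do not claim that they are as expressive as pointwise activations.

### Approximation Error Analysis

We now compare the discrete objects with geometric rotation and differentiation. Write $F|_\Omega$ for the samples of the components of $F$, and put
$$\|\boldsymbol F\|_\Omega^2=\frac{\rho^2}{2\pi}\sum_s\sum_\Omega|\boldsymbol F_s|^2\sin\beta,\qquad \|\boldsymbol F\|_\infty=\sum_s\max_\Omega|\boldsymbol F_s|.$$

**Theorem 3.** *The following estimates hold with constants independent of $B$.*

*(a) If $0<\eta<1$ and $F$ has degree at most $(1-\eta)B$, then*
$$C_\eta^{-1}\|F\|_{L^2}\le\|UF\|_\Omega\le C_\eta\|F\|_{L^2}.$$
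*In particular, $\tilde\pi_R$ has norm at most $C_\eta^2$ on these degrees.*

*(b) For smooth $F$ and every $R\in SO(3)$,*
$$\|\tilde\pi_RUF-(\pi_RF)|_\Omega\|_\infty\le C\rho^2\|F\|_{H^{13}}.$$

*(c) For smooth $F$ and a fixed PDO layer $T$ with at most $r$ factors $D_\pm$ in each term,*
$$\|\tilde TUF-(TF)|_\Omega\|_\infty\le C_T\rho^2\|F\|_{H^{15+r}}.$$

These bounds include the rows next to the poles. Taking $R$ to be the identity in (b) shows that encoding differs from sampling by $O(\rho^2)$. We have not optimized the Sobolev exponents.

### Pointwise Nonlinearities

Let $F$ be a smooth real function on $\mathcal S^2$ and let $\sigma$ be a smooth activation. Theorem 3(b), applied to $F$ and to $\sigma(F)$, gives
$$\sigma(\tilde\pi_RUF)=\tilde\pi_RU\sigma(F)+O(\rho^2).$$
However, $\sigma$ generally takes an array out of $V$, and Theorem 1(a) does not apply to the result until it is projected back. The next elementary result explains why some such restriction must remain.

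**Theorem 4.** *Let $\Omega'$ be any finite set and let $b\ge2$. Suppose $SO(3)$ acts on a space $E_0\oplus\dots\oplus E_b\subset\mathbb R^{\Omega'}$, where $E_l$ is irreducible of degree $l$ and $E_0$ consists of the constants. Suppose pointwise multiplication maps $E_1\times(E_0\oplus\dots\oplus E_{b-1})$ equivariantly into this space.*

*Let $T$ be a matrix with at most $k$ nonzero entries per row that preserves the space and commutes with the action. If $2k-1\le b$, then $T$ acts on $E_l$ as $a+a'(-1)^l$, for some constants $a,a'$.*

A Laplacian has more than two distinct eigenvalues, so it needs $k>(b+1)/2$. The hypothesis holds for rotation followed by resampling, on any mesh that determines harmonics up to degree $b$. Resampling is the action for which Shen et al. (2021) measure their error. Their error therefore cannot be made zero with bounded stencils, and Theorem 1 achieves exactness by changing the action at second order.

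## Example

Formula (7) can be checked by hand at low degree. For spin $0$, formula (3) gives
$$\tilde D_+\cos\beta=-\sin\beta,\qquad \tilde D_+(e^{i\alpha}\sin\beta)=e^{i\alpha}(\cos\beta+\cos\rho).$$
Applying $\tilde D_-$ with $s=1$ returns each input multiplied by the same number, $-2\cos\rho=-[1][2]$. At degree two, the harmonic $e^{2i\alpha}\sin^2\beta$ is replaced by $e^{2i\alpha}(\sin^2\beta-\sin^2\rho)$, which has eigenvalue $-[2][3]$.

## Conclusions

On the equirectangular grid, linear PDO layers can be discretized with stencils of fixed size while keeping an exact $SO(3)$ symmetry on deformed band-limited features. The symmetry is second-order close to geometric rotation on smooth signals, and it determines the small stencils completely.

This work is theoretical and reports no experiments. Our grid oversamples the poles, and we do not know whether a similar construction exists on the icosahedral mesh. Exactly equivariant nonlinearities that are local but not pointwise also remain open.

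## Supplementary Material

### Commutation Relations

For integers $u,v$ of the same parity, define
$$G^{u,v}f(\beta)=\frac{\xi(\beta+u\rho)\zeta(\beta-v\rho)f(\beta+\rho)-\xi(\beta-u\rho)\zeta(\beta+v\rho)f(\beta-\rho)}{\sin\rho\,\sin\beta}.$$
On the mode $(m,s)$, the operators $\delta$ and $\mu$ act as $\sin m\rho$ and $\cos m\rho$. Also,
$$2\xi(\beta\pm u\rho)\zeta(\beta\mp v\rho)=\sin\!\big(\beta\pm\tfrac{u-v}2\rho\big)\pm\sin\tfrac{u+v}2\rho .$$
Therefore (3) and (4) act on profiles as follows.

| Operator | Action on the profile | New mode | New $(u,v)$ |
|---|---|---|---|
| $\tilde D_+$ | $G^{u,v}$ | $(m,s+1)$ | $(u-1,v+1)$ |
| $\tilde D_-$ | $G^{-u,-v}$ | $(m,s-1)$ | $(u+1,v-1)$ |
| $\tilde L_+$ | $G^{-u,v}$ | $(m+1,s)$ | $(u+1,v+1)$ |
| $\tilde L_-$ | $G^{u,-v}$ | $(m-1,s)$ | $(u-1,v-1)$ |

The numerator of $G^{u,v}f$ has the same parity as $f$. So $G^{u,v}$ reverses parity, and all four operators respect the padding rule (1).

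Write $\beta_\pm=\beta\pm\rho$ and $a^s_\pm(\beta)=\sin(\beta\mp s\rho)\pm\sin m\rho$. Then
$$a^{s+1}_+(\beta)=a^s_+(\beta_-),\qquad a^{s+1}_-(\beta)=a^s_-(\beta_+).\tag{8}$$

**Lemma 1.** *On $\mathcal G_s$ we have $\tilde D_-\tilde D_+-\tilde D_+\tilde D_-=[2s]$. Each of $\tilde D_\pm$ commutes with each of $\tilde L_\pm$.*

*Proof.* It suffices to treat one mode. Write $a_\pm=a^s_\pm$. By (8),
$$\begin{aligned}4\sin^2\!\rho\,\sin\beta\;\tilde D_-\tilde D_+f={}&\frac{a_-(\beta_+)}{\sin\beta_+}\Big(a_+(\beta_+)f(\beta+2\rho)-a_-(\beta_+)f(\beta)\Big)\\&-\frac{a_+(\beta_-)}{\sin\beta_-}\Big(a_+(\beta_-)f(\beta)-a_-(\beta_-)f(\beta-2\rho)\Big).\end{aligned}\tag{9}$$
The formula for $\tilde D_+\tilde D_-$ is the same with $a_+$ and $a_-$ exchanged. In the difference, the terms $f(\beta\pm2\rho)$ cancel. Since
$$\frac{a_+(x)^2-a_-(x)^2}{\sin x}=4\cos s\rho\,(\sin m\rho-\cos x\,\sin s\rho),$$
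what remains is
$$2\sin 2s\rho\,(\cos\beta_--\cos\beta_+)f=4\sin2s\rho\,\sin\rho\,\sin\beta\,f.$$
This proves the first identity.

Next, $\tilde L_+\tilde D_+=G^{1-u,v+1}G^{u,v}$, and $\tilde D_+\tilde L_+$ is the same expression with $u$ replaced by $-u$. We check that the expression is even in $u$. The coefficients of $f(\beta\pm2\rho)$ depend on $u$ only through $\xi(\beta_\pm+u\rho)\xi(\beta_\pm-u\rho)$, which is even. The coefficient of $f(\beta)$ is a factor independent of $u$ times
$$\frac{\xi(\beta_+-u\rho)^2}{\sin\beta_+}+\frac{\xi(\beta_-+u\rho)^2}{\sin\beta_-}.$$
The odd parts of these two terms are $-\frac12\sin u\rho$ and $\frac12\sin u\rho$, so they cancel.

Similarly, $\tilde L_-\tilde D_+=G^{u-1,-v-1}G^{u,v}$, and $\tilde D_+\tilde L_-$ is obtained by replacing $v$ with $-v$. The outer coefficients depend on $v$ only through $\zeta(\beta_\pm+v\rho)\zeta(\beta_\pm-v\rho)$. The middle coefficient depends on $v$ only through
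$$\frac{\zeta(\beta_++v\rho)^2}{\sin\beta_+}+\frac{\zeta(\beta_--v\rho)^2}{\sin\beta_-},$$
whose odd part again vanishes. The two relations for $\tilde D_-$ follow by replacing $(m,s)$ with $(-m,-s)$. ∎

These computations are identities in $\beta$, so they also hold for trigonometric polynomial profiles off the grid.

### Action on the Deformed Harmonics

**Lemma 2.** *$\tilde D_\pm$ maps $\mathcal P^l_{ms}$ into $\mathcal P^l_{m,s\pm1}$.*

*Proof.* Put $S_k(\beta)=\prod_{h\in I_k}\xi(\beta+h\rho)$. Comparing factors gives
$$S_u(\beta\pm\rho)=\xi(\beta\pm u\rho)S_{u-1}(\beta)\quad(u\ge1),\qquad \xi(\beta\pm u\rho)S_{-u}(\beta\pm\rho)=S_{1-u}(\beta)\quad(u\le0).$$
In both cases, $\xi(\beta\pm u\rho)S_{|u|}(\beta\pm\rho)$ is divisible by $S_{|u-1|}(\beta)$ as a Laurent polynomial in $e^{i\beta/2}$. The same identities hold with $\zeta$ in place of $\xi$ and $-v$ in place of $u$.

Hence, for $f\in\mathcal P^l_{ms}$, the numerator of $G^{u,v}f$ equals $W_{m,s+1}\,g$ for a Laurent polynomial $g$. The numerator and $W_{m,s+1}$ are $2\pi$-periodic and have opposite parities. So $g$ is an odd trigonometric polynomial, that is, $g=\sin\beta\;p(\cos\beta)$. The numerator has degree at most $l+1$, so $G^{u,v}f$ has degree at most $l$. Thus $G^{u,v}f\in\mathcal P^l_{m,s+1}$.

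For $\tilde D_-$, use $\mathcal P^l_{-m,-s}=\mathcal P^l_{ms}$. ∎

**Lemma 3.** *Let $f$ and $g$ be trigonometric polynomials of parities $(-1)^{m+s}$ and $(-1)^{m+s+1}$. Then*
$$\langle\tilde D_+f,g\rangle_{m,s+1}=-\langle f,\tilde D_-g\rangle_{ms}.$$

*Proof.* Up to the common factor $\rho/\sin\rho$, the two inner products are
$$\sum_{\substack{0<j<M\\ j+m+s\text{ even}}}\Big(a^s_+(j\rho)f(j\rho+\rho)-a^s_-(j\rho)f(j\rho-\rho)\Big)\overline{g(j\rho)}$$
and, by (8),
$$\sum_{\substack{0<j<M\\ j+m+s\text{ odd}}}f(j\rho)\Big(a^s_-(j\rho+\rho)\overline{g(j\rho+\rho)}-a^s_+(j\rho-\rho)\overline{g(j\rho-\rho)}\Big).$$
When we add them, all terms cancel in pairs except those containing a value at $0$ or $\pi$. As $M$ is even, $f$ is evaluated at these points only when $m+s$ is odd, and $g$ only when $m+s$ is even. In each case the function concerned is odd and $2\pi$-periodic, so the value is zero. ∎

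**Lemma 4.** *Put $\tilde\lambda_{ls}=\sqrt{[l-s][l+s+1]}$. For $|m|,|s|\le l<B$,*
$$\begin{aligned}\tilde D_+\tilde Y^l_{ms}&=\tilde\lambda_{ls}\tilde Y^l_{m,s+1},&\qquad \tilde D_-\tilde Y^l_{ms}&=-\tilde\lambda_{l,s-1}\tilde Y^l_{m,s-1},\\ \tilde L_+\tilde Y^l_{ms}&=\tilde\lambda_{lm}\tilde Y^l_{m+1,s},&\qquad \tilde L_-\tilde Y^l_{ms}&=-\tilde\lambda_{l,m-1}\tilde Y^l_{m-1,s},\end{aligned}$$
*where terms with an index outside $[-l,l]$ are zero.*

*Proof.* By Lemma 2, $\tilde D_+\tilde d^{\,l}_{ms}$ lies in $\mathcal P^l_{m,s+1}$. By Lemmas 2 and 3, it is orthogonal to $\mathcal P^{l-1}_{m,s+1}$. So it equals $c_s\tilde d^{\,l}_{m,s+1}$ for a scalar $c_s$, where we put $c_l=c_{-l-1}=0$.

By (3), $\tilde D_+$ multiplies the coefficient of $e^{il\beta}$ by $i[l-s]$. For $-l\le s<l$ we have $0<l-s<M$, so $[l-s]>0$. The sign convention then gives $c_s>0$.

The same orthogonality argument applies to $\tilde D_-$, and Lemma 3 gives $\tilde D_-\tilde d^{\,l}_{ms}=-c_{s-1}\tilde d^{\,l}_{m,s-1}$. Lemma 1 now yields
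$$c_{s-1}^2-c_s^2=[2s],\qquad c_l=0.$$
This recursion does not involve $m$. Since
$$[l-s][l+s+1]=\frac{\cos(2s+1)\rho-\cos(2l+1)\rho}{2\sin^2\rho},\tag{10}$$
its solution is $c_s=\tilde\lambda_{ls}$.

Finally, exchanging $m$ and $s$ leaves $W_{ms}$, the form (5) and the sign convention unchanged. It also turns the action of $\tilde D_\pm$ on profiles into that of $\tilde L_\pm$. This gives the second line. ∎

### Proof of Theorem 1

(a) By (6), $\tilde\pi_R$ acts on $(\tilde Y^l_{ms})_{|m|\le l}$ by the same matrix as $\pi_R$ acts on $(Y^l_{ms})_{|m|\le l}$. This matrix does not depend on $s$. By Lemma 4, $\tilde D_\pm$ maps each such block to a neighboring block by a scalar independent of $m$. Hence it commutes with $\tilde\pi_R$. Spin multipliers commute with $\tilde\pi_R$ as well, and so do sums and compositions.

(b) This follows from Lemma 1, because $\tilde L_\pm$ preserves spin.

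(c) A rotation about the polar axis multiplies $Y^l_{ms}$ and $\tilde Y^l_{ms}$ by the same phase, which for $Z(k\rho)$ is a shift of columns.

The rotation $Y(\pi)$ sends $F_s(\alpha,\beta)$ to $F_s(-\alpha,\beta+\pi)$. The map $f\mapsto f(\cdot+\pi)$ takes $\mathcal P^l_{ms}$ isometrically onto $\mathcal P^l_{-m,s}$. Comparing leading coefficients gives
$$\tilde d^{\,l}_{ms}(\beta+\pi)=(-1)^{l+m}\tilde d^{\,l}_{-m,s}(\beta),$$
and the same identity holds for $d^l_{ms}$. So $U$ commutes with this substitution.

Both families of profiles are real, and both change by the factor $(-1)^{m+s}$ under $(m,s)\mapsto(-m,-s)$. So $U$ commutes with complex conjugation of feature maps, and by (6) so does $\tilde\pi_R$. ∎

Formula (7) follows from Lemma 4, since (10) is strictly increasing in $l<B$. For $s=0$, the terms of (9) that are linear in $\sin m\rho$ cancel. The Laplacian then involves only three rows and the operator $\delta^2$, which gives the count of nine entries.

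### Proof of Theorem 2

The converse follows from (3) and Theorem 1. For the main statement, put $S=\max(|s|,|s'|)$.

**Step 1: coefficient identities.** Average $T$ over conjugation by column shifts. By Theorem 1(c), this does not change $T$ on $V_s$. So we may assume that its weights depend only on the row. On the rows $r\le j\le M-1-r$ no padding across a pole occurs, and $T$ acts on the mode $(m,s)$ by
$$Tf(\beta)=\sum_{|h|\le r}c_h(\beta,m\rho)f(\beta+h\rho).$$
Here each $c_h(\beta,\cdot)$ is a trigonometric polynomial of degree at most $r$.

By Schur's lemma, $T\tilde Y^l_{ms}=\theta_l\tilde Y^l_{ms'}$ for $l\ge S$, and $T$ annihilates lower degrees. By Lemma 4, $T$ commutes with $\tilde L_\pm$ on $V_s$.

Consider a row with $r+1\le j\le M-2-r$. There each commutator is a combination of profile values on $2r+3$ distinct rows. Its coefficients are trigonometric polynomials in $x=m\rho$ of degree at most $r+1$.

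If $|m|\le r+1$, then $B-l_0\ge2r+3$. Since $W_{ms}$ has no zero on a row, elements of $\mathcal P^{B-1}_{ms}$ take arbitrary values on these $2r+3$ rows. Each coefficient therefore vanishes at $2r+3$ distinct values of $x$, and hence vanishes identically.

**Step 2: the outermost coefficient.** Let $I$ be a set of at least three consecutive rows in the range $r\le j\le M-1-r$. Suppose that $|t|\le r$ and that $c_h=0$ on $I$ for all $h>t$. When $\beta\pm\rho\in I$, the coefficient of $f(\beta+(t+1)\rho)$ in the commutators gives
$$\frac{\sin(\beta\mp x)\pm\sin s'\rho}{\sin\beta}\,c_t(\beta+\rho,x)=\frac{\sin(\beta+t\rho\mp x)\pm\sin s\rho}{\sin(\beta+t\rho)}\,c_t(\beta,x\pm\rho).\tag{11}$$
Let $\beta$ be the second row of $I$, and write $c=c_t(\beta,\cdot)$. Eliminating $c_t(\beta+\rho,x)$ gives
$$A_1(x)\,c(x+\rho)=A_2(x)\,c(x-\rho),\tag{12}$$
where
$$\begin{aligned}A_1(x)&=\big(\sin(\beta+t\rho-x)+\sin s\rho\big)\big(\sin(\beta+x)-\sin s'\rho\big),\\ A_2(x)&=\big(\sin(\beta+t\rho+x)-\sin s\rho\big)\big(\sin(\beta-x)+\sin s'\rho\big).\end{aligned}$$

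The coefficients of $e^{2ix}$ in $A_1$ and $A_2$ are $e^{-it\rho}/4$ and $e^{it\rho}/4$. If a nonzero solution of degree at most $r$ has highest frequency $d$, then (12) forces $e^{2i(d-t)\rho}=1$. As $|d-t|\le2r<M$, we get $d=t$. All nonzero solutions thus have the same highest frequency, so the solution space has dimension at most one.

**Step 3: if $c\ne0$, then $t-|s'-s|$ is even and nonnegative.** Modulo $2\pi$ and with multiplicity, the zeros are
$$\begin{aligned}A_1:&\quad\beta+(t+s)\rho,\quad\beta+\pi+(t-s)\rho,\quad-\beta+s'\rho,\quad-\beta+\pi-s'\rho;\\ A_2:&\quad\beta+s'\rho,\quad\beta+\pi-s'\rho,\quad-\beta+(s-t)\rho,\quad-\beta+\pi-(s+t)\rho.\end{aligned}$$
Let $\nu(y)\ge0$ be the order of vanishing of $c$ at $y$. By (12),
$$\nu(y+\rho)-\nu(y-\rho)=\operatorname{ord}_yA_2-\operatorname{ord}_yA_1 .$$
Let $y$ run around the cycle $\Gamma=\beta+s'\rho+2\rho\mathbb Z$ modulo $2\pi$. The increments of $\nu$ must sum to zero.

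Recall that $2\beta$ is an odd multiple of $\rho$ and that $\pi$ is an even multiple. If $t+s-s'$ were odd, $\Gamma$ would contain all four zeros of $A_2$ and none of $A_1$, which is impossible. So $t+s-s'$ is even, and $\Gamma$ contains exactly the first two zeros in each list.

Thus $\nu$ has one upward and one downward step within distance $(S+r)\rho$ of $\beta$. It has another such pair within the same distance of $\beta+\pi$. On each of the two arcs between these clusters, $\nu$ is constant along at least $B-S-r>2r$ points of $\Gamma+\rho$. Since $c$ has at most $2r$ zeros, this constant is zero.

As $\nu\ge0$, the upward step in each cluster comes no later than the downward step. This says $s'\le t+s$ and $-s'\le t-s$, which proves the claim.

**Step 4: elimination.** If $c\ne0$, write $t=|s'-s|+2k$ and put
$$T_t=\tilde D_\pm^{\,|s'-s|}(\tilde D_-\tilde D_+)^k.$$
This operator has radius $t$ and satisfies the hypotheses of the theorem. Its coefficient of $f(\beta+t\rho)$ is a product of nonzero trigonometric polynomials in $x$, so it is a nonzero solution of (12). By Step 2, subtracting a multiple of $T_t$ from $T$ makes $c=0$.

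Once $c=0$, equation (11) shows that $c_t$ vanishes on every later row of $I$. Remove the first row from $I$ and continue with $t-1$.

We start with $M-2r$ rows and run through $t=r,r-1,\dots,-r$. At least $M-4r\ge3$ rows are available at every stage. The operator that remains vanishes on an entire output row. But $\tilde Y^l_{ls'}$ is a nonzero multiple of $e^{il\alpha}W_{ls'}$, which has no zero on $\Omega$. Hence all its scalars $\theta_l$ vanish, and it is zero on $V_s$.

For uniqueness, note that on degree $l\ge S$ the $k$-th term acts by $(-\tilde\lambda_{ls}^2)^k$ times a nonzero number independent of $k$. By (10), $\tilde\lambda_{ls}^2$ takes $B-S>r$ distinct values. So the terms are linearly independent. ∎

### Proof of Theorem 3

(a) Both norms are orthogonal sums over modes. It therefore suffices to compare $\langle f,f\rangle_{ms}$ with $\rho\sum_{\text{rows}}|f|^2\sin\beta$, for $f$ of degree at most $(1-\eta)B$ and parity $(-1)^{m+s}$.

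Choose a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-1+\eta,1-\eta]$. Put $K(x)=\sum_k\chi(k/B)e^{ikx}$. Poisson summation gives
$$|K(x)|\le C_\eta B(1+B|x|)^{-3},$$
where $|x|$ is the distance to $2\pi\mathbb Z$. If $X$ consists of $M$ or $2M$ equally spaced points of the circle, then
$$f(y)=\frac1{|X|}\sum_{x\in X}f(x)K(y-x),$$
because the summand has degree below $M$ in $x$. The Cauchy–Schwarz inequality gives
$$|f(y)|^2\le C_\eta\sum_{x\in X}|f(x)|^2(1+B|x-y|)^{-3}.$$
The weight $w(x)=|\sin x|+\rho$ satisfies $w(y)\le(1+B|x-y|)\,w(x)$. Summing over a second such set $X'$, we obtain
$$\sum_{X'}|f|^2w\le C_\eta\sum_X|f|^2w .$$

Apply this in both directions to the sets $\{(j+\frac12)\rho\}$ and $\{j\rho:j+m+s\text{ odd}\}$. At all their points other than $0$ and $\pi$, we have $|\sin x|\le w(x)\le5|\sin x|$. The points $0$ and $\pi$ occur only when $f$ is odd, and then $f$ vanishes there. Since $|f|$ is even, this is the required comparison. The bound on $\tilde\pi_R$ follows from (6) and the unitarity of $\pi_R$.

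(b) Put $t=l+1$, and set $\tilde d^{\,l}_{ms}=0$ for $l\ge B$. We show that
$$\max_\beta|\tilde d^{\,l}_{ms}-d^l_{ms}|\le C\rho^2t^{11}.\tag{13}$$
We drop the indices $m,s$. Let $c_0$ be a sufficiently small absolute constant.

*Case $\rho^2t^7\le c_0$.* Here $l<B$. Let $W^0=\xi^{|u|}\zeta^{|v|}$, and put $e_k=(W/W^0)\,d^k$ for $l_0\le k\le l$. Then $e_k\in\mathcal P^k$, and it has the same leading coefficient as $d^k$. We have
$$\xi(\beta+x)\xi(\beta-x)=\xi(\beta)^2-\xi(x)^2,\qquad\zeta(\beta+x)\zeta(\beta-x)=\zeta(\beta)^2-\xi(x)^2 .$$
On the set where $\operatorname{dist}(\beta,\pi\mathbb Z)\ge1/(2t)$, the ratio $W/W^0$ is therefore a product of at most $l$ factors $1+O(\rho^2t^4)$. So it equals $1+O(\rho^2t^5)$ there.

By Bernstein's inequality, the maximum of a trigonometric polynomial of degree at most $l$ is at most twice its maximum on this set. With $|d^k|\le\sqrt t$, we get
$$\max_\beta|e_k-d^k|\le C\rho^2t^{11/2}.$$

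The sum (5) is the midpoint or trapezoidal rule with step $2\rho$ on $[0,\pi]$. The second derivative of $d^kd^{k'}\sin\beta$ is $O(t^3)$, again by Bernstein's inequality. Hence $\langle d^k,d^{k'}\rangle_{ms}=\delta_{kk'}+O(\rho^2t^3)$, and so
$$\langle e_k,e_{k'}\rangle_{ms}=\delta_{kk'}+O(\rho^2t^6).$$
This Gram matrix has size at most $t$, so it is within $1/2$ of the identity in operator norm when $c_0$ is small.

The orthogonal projection of $e_l$ onto the span of $e_{l_0},\dots,e_{l-1}$ thus has coefficients whose absolute values sum to $O(\rho^2t^7)$. Subtracting this projection from $e_l$, and normalizing by a positive factor $1+O(\rho^2t^7)$, produces $\tilde d^{\,l}$. Therefore $|\tilde d^{\,l}-d^l|\le C\rho^2t^8$.

*Case $\rho^2t^7>c_0$.* Here $|d^l|\le\sqrt t\le C\rho^2t^8$. If $l<B$, apply Cauchy–Schwarz and the discrete Parseval identity on the $M$ points $X=\{j\rho:j+m+s\text{ odd}\}$ of the circle. This gives
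$$\max|\tilde d^{\,l}|^2\le\sum_X|\tilde d^{\,l}|^2\le\frac{\langle\tilde d^{\,l},\tilde d^{\,l}\rangle_{ms}}{\rho\sin\rho}\le\frac C{\rho^2}.$$
Since $\rho^{-3}\le Ct^{21/2}$, we get $|\tilde d^{\,l}|\le C\rho^2t^{11}$. This proves (13).

Now sum (13) against the coefficients of $F$. By Cauchy–Schwarz and the convergence of $\sum_l(2l+1)^2(l+1)^{-4}$,
$$\|UF-F|_\Omega\|_\infty\le C\rho^2\|F\|_{H^{13}}.\tag{14}$$
Applying (14) to $\pi_RF$ and using (6) proves (b).

(c) Let $\hat T$ be obtained from $T$ by replacing $\lambda_{ls}$ with $\tilde\lambda_{ls}$ on degrees $l<B$. By Lemma 4, $\tilde TU=U\hat T$. For $0\le k\le M$ we have
$$\max\{0,\ k(1-k^2\rho^2/6)\}\le[k]\le k.$$
So $0\le\tilde\lambda_{ls}\le\lambda_{ls}\le l+1$ and $\lambda_{ls}-\tilde\lambda_{ls}\le C\rho^2(l+1)^3$. Consequently,
$$\|\hat TF\|_{H^{13}}\le C_T\|F\|_{H^{13+r}},\qquad\|(\hat T-T)F\|_{H^{13}}\le C_T\rho^2\|F\|_{H^{15+r}}.$$
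Write
$$\tilde TUF-(TF)|_\Omega=\big(U\hat TF-(\hat TF)|_\Omega\big)+\big((\hat T-T)F\big)|_\Omega .$$
The first term is bounded by (14). The second is bounded using $\|G|_\Omega\|_\infty\le C\|G\|_{H^{13}}$, which follows from $|d^l_{ms}|\le\sqrt{l+1}$. ∎

### Proof of Theorem 4

Choose a basis $x_1,x_2,x_3$ of $E_1$ that transforms like the coordinate functions on $\mathbb R^3$. The tensor product of representations of degrees $1$ and $l$ contains only degrees up to $l+1$. By induction, substitution of $x=(x_1,x_2,x_3)$ maps polynomials of degree at most $j$ equivariantly into $E_0\oplus\dots\oplus E_j$, for each $j\le b$.

In particular, $x_1^2+x_2^2+x_3^2$ is invariant, and so it is a positive constant. After rescaling, $x$ maps $\Omega'$ into $\mathcal S^2$. For $l\le b$, the pullback by $x$ of the spherical harmonics of degree $l$ is nonzero, because they have no common zero. It therefore equals $E_l$.

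By Schur's lemma, $T$ acts on $E_l$ as a scalar $\theta_l$. Fix $\omega\in\Omega'$. The corresponding row of $T$ defines a signed measure $\tau$ on $\mathcal S^2$ with at most $k$ atoms, such that
$$\int p\,d\tau=\theta_l\,p(x(\omega))$$
for every spherical harmonic $p$ of degree $l\le b$.

Let $R$ be a rotation that fixes $x(\omega)$. Then $\tau-R\tau$ has at most $2k$ atoms and annihilates all polynomials of degree at most $2k-1$. A product of at most $2k-1$ affine functions isolates any one of these atoms, so $\tau=R\tau$.

A finitely supported measure that is invariant under all rotations about an axis is supported on that axis. Hence $\tau$ has a mass $a$ at $x(\omega)$, a mass $a'$ at $-x(\omega)$, and no other atoms. This gives $\theta_l=a+a'(-1)^l$. ∎
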